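# Computing the largest eigenvalue of a nonnegative tensor in a number of operations independent of its entries

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Zhang and Qi bounded the number of diagonal scalings that equalize the row sums of an essentially positive tensor to accuracy $\varepsilon$. Their bound grows with a ratio of the entries and with $\log(1/\varepsilon)$. We give a deterministic algorithm that finds the largest eigenvalue of every nonnegative tensor to relative accuracy $\varepsilon$ in $\mathrm{poly}(n,m,N)\,(\log\log(4/\varepsilon))^2$ exact operations on real numbers. Here $n$ is the dimension, $m$ the order and $N$ the number of nonzero entries. The operations are arithmetic, comparisons and $O(n^2)$ root extractions. For weakly irreducible tensors the row sums can be equalized within the same bound. We also show that comparing the largest eigenvalue of a nonnegative rational tensor with a rational number is polynomial-time Turing equivalent to PosSLP, the sign problem for arithmetic circuits.

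KEY WORDS: nonnegative tensor; largest eigenvalue; diagonal scaling; arithmetic complexity; M-tensor

## 1. INTRODUCTION

Let $\mathcal A=(a_{i_1\ldots i_m})$ be a nonnegative tensor of order $m\ge2$ and dimension $n\ge2$, given by the list of its $N\ge1$ nonzero entries. Write

$$
(\mathcal Ax^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad x^{[m-1]}=(x_i^{m-1})_{1\le i\le n}.
$$

Following Qi [1] and Lim [2], we call $\lambda$ an eigenvalue if $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$ has a nonzero complex solution. The largest modulus $\rho$ of an eigenvalue is itself an eigenvalue.

Draw an arc $i\to j$ when some nonzero entry $a_{ii_2\ldots i_m}$ has $j\in\{i_2,\ldots,i_m\}$. The tensor is *weakly irreducible* if this graph is strongly connected. It is *essentially positive* if $\beta=\min_{i,j}a_{ij\ldots j}>0$.

A positive vector $x$ defines the scaled tensor with entries $a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}/x_i^{m-1}$. Its smallest and largest row sums enclose $\rho$. Zhang and Qi [3] wrote the method of Ng, Qi and Zhou [4] as a sequence of such scalings. For essentially positive tensors they proved that each step multiplies the gap between the extreme row sums by at most $1-\beta/\overline R$, where $\overline R$ is the largest initial row sum. This gives about $(\overline R/\beta)\log(\overline R/\varepsilon)$ steps.

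Linear convergence has since been proved for wider classes [5–7], and Newton–Noda methods converge quadratically for weakly irreducible tensors [8, 9]. The rates, or the time before the quadratic regime begins, depend on the entries. Friedland and Gaubert [10] proved that $\rho$ can be approximated for weakly irreducible tensors in time polynomial in the bit length of the entries and in $\log(1/\varepsilon)$.

Operation counts that do not depend on the entries are known for matrix scaling [11] and frame scaling [12], with a factor $\log(1/\varepsilon)$. A dependence on $\log\log(1/\varepsilon)$ is known for the roots of a univariate polynomial [13], and hence for matrix eigenvalues. That route is exponential for tensors, whose characteristic polynomial has degree $n(m-1)^{n-1}$. Etessami, Stewart and Yannakakis [14] obtained a doubly logarithmic dependence, with a count polynomial in the bit length, for the extinction probabilities of branching processes. They used it to decide exact comparisons.

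We prove three results. *Rational operations* are $+,-,\times,\div$ and comparisons of real numbers.

1. For every nonnegative tensor, $\rho$ can be found to relative accuracy $\varepsilon$ with $\mathrm{poly}(n,m,N)(\log\log(4/\varepsilon))^2$ rational operations and $O(n^2)$ root extractions. For a weakly irreducible tensor, the same bound suffices to make all row sums agree within a factor $1+\varepsilon$ (Theorem 5.2).
2. Rational operations alone approximate $\rho$ if $\log\log(4/\varepsilon)$ is replaced by $\log\log(4\kappa/\varepsilon)$, where $\kappa$ is the ratio of the largest to the smallest nonzero entry. For a weakly irreducible tensor with positive eigenvector $x^*$, they also give every coordinate of $(x^*)^{[m-1]}$ to relative accuracy $\varepsilon$ (Theorem 5.1).
3. For rational data, finding the sign of $\rho-s$ is polynomial-time Turing equivalent to PosSLP [15] (Theorem 6.1). So the positive definiteness test mentioned in [3] can be carried out exactly with polynomially many rational operations, for rational forms whose mixed terms have nonpositive coefficients.

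These bounds count exact operations and not bit operations. Intermediate numbers may be very long, the polynomials have high degree, and we make no claim about practical speed.

The main new ingredient is Theorem 4.1. From any scaling, a short local computation either finds $\rho$ to the required accuracy or produces an upper bound together with a half-space containing all appreciably better scalings. In logarithmic coordinates this half-space lies at distance at least $1/(800n)$ from the starting point, whatever the entries and whatever $\varepsilon$. A cutting plane method therefore needs only a fixed resolution.

The local computation scales the rows with extreme sums, an idea used for matrices by Hall and Porsching [16]. It enlarges the set of those rows monotonically, as in Chandrasekaran's method [17]. The remaining dependence on the entries is removed by the rounding technique of Frank and Tardos [18].

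Section 2 collects preliminaries. Section 3 states the algorithm and Section 4 proves its convergence. Section 5 derives the operation counts, and Section 6 treats exact comparison.

## 2. PRELIMINARIES

Throughout, $d=m-1$, $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the vector of ones, and $\operatorname{osc}h=\max_i h_i-\min_i h_i$. Functions and inequalities act on vectors componentwise, and $\circ$ is the componentwise product.

Let $E$ be the set of index tuples of the nonzero entries, and let $E_i$ consist of those with first index $i$. For $e=(i,i_2,\ldots,i_m)$, let $d\alpha_{ej}$ be the number of occurrences of $j$ among $i_2,\ldots,i_m$. Thus $\alpha_e$ is a probability vector.

We describe a scaling $x$ by the *point* $v=d\log x$. The algorithms store $x$, or $y=\exp v=x^{[d]}$, and never evaluate a logarithm. For $e\in E_i$ put

$$
(Dv)_e=\alpha_e^Tv-v_i,\qquad w_e(v)=a_e\exp\big((Dv)_e\big).
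$$

The numbers $w_e(v)$ are the entries of the scaled tensor. Define

$$
R_i(v)=\sum_{e\in E_i}w_e(v),\qquad M_{ij}(v)=\sum_{e\in E_i}w_e(v)\alpha_{ej},\qquad L(v)=\operatorname{diag}R(v)-M(v).
$$

Then $(Lh)_i=\sum_jM_{ij}(h_i-h_j)$. Let $\overline\lambda(v)=\max_iR_i(v)$ and $\underline\lambda(v)=\min_iR_i(v)$. Passing from $v$ to $v+h$ changes each $w_e$ by a factor between $\exp(-\operatorname{osc}h)$ and $\exp(\operatorname{osc}h)$.

We use three known results.

**Theorem 2.1** ([5, 19, 20])
For every nonnegative tensor, $\rho$ is an eigenvalue and $\rho=\inf_v\overline\lambda(v)$. If the tensor is weakly irreducible, then $\rho>0$ and there is a point $v^*$, unique up to adding a multiple of $\mathbf 1$, with $R(v^*)=\rho\mathbf 1$.

**Lemma 2.1**
Let $H=nd(2d)^n$. If $Dz\le b$ is solvable and $Dz^0\le b+s\mathbf 1$ with $s\ge0$, then $Dz\le b$ has a solution with $\|z-z^0\|\le Hs$.

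This is a case of the sensitivity theorem of [21]. That theorem concerns an integer matrix $B$ with $n$ columns and subdeterminants of modulus at most $\Delta$. If $Bz\le b$ is solvable, then every solution of $Bz\le b'$ lies within $n\Delta\|b-b'\|$ of a solution of $Bz\le b$. We take $B=dD$. Its rows have $\ell_1$-norm at most $2d$, so $\Delta=(2d)^n$ is admissible.

**Lemma 2.2** (Yamnitsky and Levin [22])
Given a simplex in $\mathbb R^n$ with centroid $b$ and a vector $c\ne0$, one can compute in $O(n^2)$ rational operations a new simplex containing all points $z$ of the old one with $c^T(z-b)\ge0$. Its volume is at most $\exp(-1/(2(n+1)^2))$ times the old volume.

The next proposition compares the row sums with their linearization from both sides.

**Proposition 2.1**
Let $L=L(v)$. For all $h\in\mathbb R^n$ and all positive vectors $u$,

$$
R(v+h)\ge R(v)-Lh, \tag{1}
$$

$$
R_i(v+\log u)\le R_i(v)-(Lu)_i/u_i . \tag{2}
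$$

*Proof*
For (1), apply $\exp s\ge1+s$ with $s=(Dh)_e$. For (2), apply the arithmetic–geometric mean inequality $\exp(\alpha_e^T\log u)\le\alpha_e^Tu$. In both cases multiply by $w_e(v)$ and sum over $E_i$. □

If the tensor is weakly irreducible, there is a positive probability vector $\pi$ with $\pi^TL(v)=0$. By (1),

$$
\pi^TR(z)\ge\pi^TR(v)\quad\text{for every } z. \tag{3}
$$

For a nonempty index set $S$, let $L_S$ be the corresponding principal submatrix of $L$.

**Proposition 2.2**

(a) If $L_S(v)$ is singular, then $\rho\ge\min_{i\in S}R_i(v)$.

(b) If $L_S(v)$ is nonsingular, then $S$ is a proper subset, $G=L_S(v)^{-1}\ge0$, and $P=GM_{S,S^c}$ is nonnegative with row sums one.

(c) In case (b), suppose $|\log(w_e(v')/w_e(v))|\le\xi$ for all $e$. Then $L_S(v')$ is nonsingular, and its inverse lies entrywise between $\exp(-2n\xi)G$ and $\exp(2n\xi)G$.

*Proof*
(a) Extend a nonzero null vector $u$ of $L_S$ by zeros, and let $C\subseteq S$ be the set where $|u_i|$ is largest. For $i\in C$, the terms of $\sum_jM_{ij}(u_i-u_j)=0$ all have the same weak sign. Hence $M_{ij}=0$ for $j\notin C$. Given any $h$, choose $i\in C$ minimizing $h$ on $C$. Then $(Lh)_i\le0$, so $R_i(v+h)\ge R_i(v)$ by (1). Now apply Theorem 2.1.

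(b), (c) By the all minors matrix tree theorem [23], $\det L_S$ and the entries of the adjugate of $L_S$ are polynomials with nonnegative coefficients in the $M_{ij}$, $i\ne j$. They are homogeneous of degrees $|S|$ and $|S|-1$, respectively. This gives $G\ge0$ and (c). Finally, $L\mathbf 1=0$ shows that $S$ is proper and that $L_S\mathbf 1=M_{S,S^c}\mathbf 1$. □

Part (c) is the familiar entrywise stability of diagonally dominant M-matrices; see [24].

## 3. ALGORITHM

Fix a set $S$ with $L_S$ nonsingular, and offsets $o_i\ge0$ for $i\in S$. We want to scale the coordinates in $S$ so that their row sums all fall by the same amount, until they meet another row sum. The equations for $v_S$ and the level $\lambda$ are

$$
R_i(v)+o_i=\lambda\quad(i\in S),\qquad \max_{j\notin S}R_j(v)=\lambda .
$$

At a pair $(v,\lambda)$, put $G=L_S(v)^{-1}$ and

$$
f=(R_i(v)+o_i-\lambda)_{i\in S},\qquad g=Gf,\qquad \tau=G\mathbf 1 .
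$$

Extend $g$ and $\tau$ by zeros outside $S$, and set

$$
t=\min_{j\notin S}\frac{\lambda-R_j(v)-(Mg)_j}{1+(M\tau)_j},\qquad h=g+t\tau . \tag{4}
$$

A *Newton step* replaces each $x_j$ by $x_j(1+h_j/d)$, and $\lambda$ by $\lambda-t$. In terms of points,

$$
v^+=v+\ell(h),\qquad \lambda^+=\lambda-t,\qquad\text{where } \ell(s)=d\log(1+s/d).
$$

It costs $O(n^3+mN)$ rational operations. From now on,

$$
\eta=\frac1{200n}.
$$

**Algorithm 3.1** (input: a point $v^0$ and $0<\varepsilon\le1/2$)

**Step 0.** Set $v=v^0$ and $S=\{i\}$, where $R_i(v)=\overline\lambda(v)$. Let $k_0=\lceil\log_2\log_2(4n/\varepsilon)\rceil$.

**Step 1.** Set $\lambda=\overline\lambda(v)$ and $o_i=\lambda-R_i(v)$ for $i\in S$. If $L_S(v)$ is singular, return $\hat v=v$ and $\hat\lambda=\lambda$, with no cut.

**Step 2.** Compute $\tau$ and $t$ at $(v,\lambda)$, where now $f=0$ and $t\ge0$. If $t\|\tau\|>\eta$, put $t'=\eta/\|\tau\|$, choose $i\in S$ with $\tau_i=\|\tau\|$, and return

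$$
\hat v=v+\log(\mathbf 1+t'\tau),\qquad \hat\lambda=\lambda-t'/2,
$$

together with the *cut* $c$. Its coordinates are $c_i=1$, $c_j=-P_{ij}$ for $j\notin S$, and zero otherwise.

**Step 3.** Perform $k_0$ Newton steps with $S$ and the offsets fixed. Add to $S$ an index that attained the minimum in (4) in the last step. Go to Step 1.

The point $\hat v$ is returned as $y=\exp\hat v$, and $k_0$ is found by repeated squaring. Thus all operations are rational. Step 3 is executed at most $n-1$ times, because $L$ itself is singular.

**Algorithm 3.2** (input: $K\ge1$ and $0<\varepsilon\le1/2$)

**Step 0.** Start with the simplex $\{z: z\ge-(K+1)\mathbf 1,\ \mathbf 1^Tz\le n(K+1)\}$. Let $q$ be the least power of two with $q\ge8(K+1)^2/\eta$, and let

$$
T=2n(n+1)^2\big\lceil\log_2(4800n(K+1))\big\rceil .
$$

**Step 1.** Let $b$ be the centroid of the simplex. If $|b_j|>K+1$ for some $j$, let $c$ be $-\operatorname{sign}(b_j)$ times the $j$th unit vector, and go to Step 3.

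**Step 2.** Compute $x_j=(1+b_j/(dq))^q$ by repeated squaring. Run Algorithm 3.1 from $v^0=d\log x$, and record $(\hat v,\hat\lambda)$. If no cut is returned, go to Step 4.

**Step 3.** Update the simplex by Lemma 2.2 with the vector $c$. If fewer than $T$ updates have been made, go to Step 1.

**Step 4.** Output the recorded pair with the smallest $\hat\lambda$.

Since $|\log(1+s)-s|\le s^2$ for $|s|\le1/2$, the point in Step 2 satisfies

$$
\|v^0-b\|\le\eta/8. \tag{5}
$$

## 4. CONVERGENCE

The matrix $G$ can be arbitrarily large. The first lemma shows that it nevertheless does not magnify the linearization error.

**Lemma 4.1**
Let $L_S(v)$ be nonsingular. Let $h$ vanish outside $S$, with $\|h\|\le\nu\le1/10$, and put

$$
r=R(v+\ell(h))-R(v)+Lh .
$$

Then

$$
G|r_S|\le4\nu\,G|(Lh)_S|,\qquad |r_j|\le\nu(M|h|)_j\quad(j\notin S),\qquad \|r\|\le8\nu^2\,\overline\lambda(v). \tag{6}
$$

Moreover, $|\log(w_e(v+\ell(h))/w_e(v))|\le3\nu$ for every $e$.

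*Proof*
The last assertion follows from $|\ell(s)-s|\le s^2$ for $|s|\le 1/10$.

For $e=(i,i_2,\ldots,i_m)$, the update multiplies $w_e$ by $\prod_{l=2}^m(1+s_l/d)$, where $s_l=(h_{i_l}-h_i)/(1+h_i/d)$. The number $\bar s=\frac1d\sum_l|s_l|$ is at most $2/9$. Expanding the product and using the Cauchy–Schwarz inequality, we get

$$
\Big|\prod_l\Big(1+\frac{s_l}{d}\Big)-1-\frac1d\sum_ls_l\Big|
\le \exp\bar s-1-\bar s\le0.7\,\bar s^{\,2}\le\sum_j\alpha_{ej}(h_j-h_i)^2 .
$$

The linear terms, weighted by $w_e$ and summed over $E_i$, give $-(Lh)_i/(1+h_i/d)$. Hence

$$
|r_i|\le\Gamma_i+2|h_i|\,|(Lh)_i|,\qquad\text{where } \Gamma_i=\sum_jM_{ij}(h_j-h_i)^2 . \tag{7}
$$

The second and third inequalities of (6) follow at once.

For the first, we use the identity $\Gamma=2h\circ Lh-L(h\circ h)$, which is standard for Markov generators and is checked by expansion. Since $h\circ h$ vanishes outside $S$,

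$$
G\Gamma_S=2G(h\circ Lh)_S-(h\circ h)_S\le2\nu\,G|(Lh)_S| .
$$

Now multiply (7) by $G\ge0$. □

We say that $\theta\ge0$ *controls* the pair $(v,\lambda)$ if $G|f|\le\theta\tau_S$ and $|t|\le\theta$. A superscript $+$ denotes a quantity evaluated after a Newton step.

**Lemma 4.2**
Suppose that $\theta$ controls $(v,\lambda)$ and that $\sigma=\theta\|\tau\|\le\eta$. Then $|h|\le2\theta\tau$, and $(v^+,\lambda^+)$ is controlled by a number $\theta^+$ with

$$
\theta^+\tau^+\le24\,\sigma\,\theta\tau . \tag{8}
$$

*Proof*
We have $(Lh)_S=f+t\mathbf 1$. Therefore $|h_S|\le G|(Lh)_S|\le2\theta\tau_S$, and Lemma 4.1 applies with $\nu=2\sigma$. By (4),

$$
f^+=r_S,\qquad \lambda^+-R_j(v^+)\ge-r_j\quad(j\notin S), \tag{9}
$$

with equality for an index $j$ that attains the minimum in (4). By (6),

$$
G|f^+|\le16\sigma\theta\,\tau_S,\qquad |r_j|\le4\sigma\theta\,(M\tau)_j\quad (j\notin S).
$$

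Put $\chi=\exp(12n\sigma)\le\exp(0.06)$. By Lemma 4.1 and Proposition 2.2(c), the entries of $G$, $\tau$ and $M$ change by factors in $[\chi^{-1},\chi]$. Thus

$$
G^+|f^+|\le16\chi^2\sigma\theta\,\tau_S^+,\qquad |r_j|+|(M^+g^+)_j|\le20\chi^2\sigma\theta\,(M^+\tau^+)_j\quad(j\notin S).
$$

Let $\theta^+=20\chi^2\sigma\theta$. By (9), every quotient in the definition of $t^+$ is at least $-\theta^+$, and one of them is at most $\theta^+$. So $\theta^+$ controls the new pair. Finally, $\tau^+\le\chi\tau$ and $20\chi^3\le24$ give (8). □

**Theorem 4.1**
For every nonnegative tensor and every starting point $v^0$, the output of Algorithm 3.1 satisfies $\overline\lambda(\hat v)\le\hat\lambda$. If no cut is returned, then $(1-\varepsilon)\hat\lambda\le\rho$. If a cut $c$ is returned, then $\sum_j|c_j|=2$ and

$$
c^T(z-v^0)\ge\eta/2\qquad\text{whenever }\ \overline\lambda(z)\le(1-\varepsilon)\hat\lambda . \tag{10}
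$$

*Proof*
Let $\Lambda=\overline\lambda(v^0)$ and $\zeta=\varepsilon/(4n)$. We first show by induction that, at every visit to Step 1,

$$
v-v^0\text{ vanishes outside }S,\qquad 0\le v-v^0\le2(|S|-1)\eta\mathbf 1,\qquad o_i\le2(|S|-1)\zeta\Lambda . \tag{11}
$$

This holds at the first visit. Consider an execution of Step 3, and number its Newton steps $k=0,\ldots,k_0-1$.

Its initial pair is controlled by $\theta_0=t\ge0$, with $\sigma_0\le\eta$ and $h^{(0)}=\theta_0\tau^{(0)}\ge0$. Since $24\eta\le0.06$, Lemma 4.2 gives

$$
24\sigma_k\le0.06^{2^k},\qquad |h^{(k)}|\le2(0.06)^kh^{(0)} .
$$

The first displacement $\ell(h^{(0)})$ lies between $0.9h^{(0)}$ and $h^{(0)}$. The moduli of all later displacements add up to at most $2.2\sum_{k\ge1}0.06^kh^{(0)}\le0.15h^{(0)}$. So every partial sum of displacements lies between $0$ and $2h^{(0)}\le2\eta\mathbf 1$. This proves the first two assertions of (11). As $2n\eta=0.01$, it also shows that

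$$
\exp(-0.01)\Lambda\le\overline\lambda(v)\le\exp(0.01)\Lambda \tag{12}
$$

at every point visited.

By (6) and (12), the error of the last Newton step satisfies

$$
\|r\|\le32\,\sigma_{k_0-1}^2\exp(0.01)\Lambda\le(24\sigma_{k_0-1})^2\Lambda\le2^{-2^{k_0}}\Lambda\le\zeta\Lambda .
$$

Let $\lambda^+$ be the final level. By (9), all row sums are at most $\lambda^++\zeta\Lambda$. Each row $i\in S$ has sum at least $\lambda^+-o_i-\zeta\Lambda$, and the added row has sum at least $\lambda^+-\zeta\Lambda$. So the old offsets grow by at most $2\zeta\Lambda$, and the new offset is at most $2\zeta\Lambda$. This completes the proof of (11). In particular, at Step 1,

$$
R_i(v)\ge\lambda-\varepsilon\Lambda/2\qquad(i\in S). \tag{13}
$$

Suppose the algorithm stops in Step 1. Proposition 2.2(a), (12) and (13) give $\rho\ge(1-\varepsilon)\lambda$, as required.

Suppose it stops in Step 2. Apply (2) with $u=\mathbf 1+t'\tau$. For $i\in S$ we have $(Lu)_i=t'$ and $u_i\le2$, so $R_i(\hat v)\le\lambda-t'/2$. For $j\notin S$, the inequality $t'<t$ gives

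$$
R_j(\hat v)\le R_j(v)+t'(M\tau)_j\le\lambda-t' .
$$

Thus $\overline\lambda(\hat v)\le\hat\lambda$. For $i\in S$ we also have $1=(L\tau)_i\le\lambda\tau_i$. Hence $t'\le\eta\lambda$, and $\hat\lambda\ge\Lambda/2$ by (12).

Now let $\overline\lambda(z)\le(1-\varepsilon)\hat\lambda$. Then $\overline\lambda(z)\le\lambda-t'/2-\varepsilon\Lambda/2$. By (1) and (13),

$$
\big(L(z-v)\big)_i\ge R_i(v)-R_i(z)\ge t'/2\qquad(i\in S).
$$

Multiplication by $G$ yields

$$
(z-v)_S-P(z-v)_{S^c}\ge t'\tau_S/2 .
$$

The row of this inequality at the index chosen in Step 2 reads $c^T(z-v)\ge\eta/2$. By (11), $c^T(v-v^0)\ge0$, and (10) follows. The equality $\sum_j|c_j|=2$ comes from Proposition 2.2(b). □

**Theorem 4.2**
For every nonnegative tensor, the output of Algorithm 3.2 satisfies

$$
\rho\le\overline\lambda(\hat v)\le\hat\lambda\le\frac1{1-\varepsilon}\min_{\|z\|\le K}\overline\lambda(z).
$$

The number of rational operations is $O\big(n^4(n^3+mN)\,[\log(nK)+\log\log(4n/\varepsilon)]^2\big)$.

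*Proof*
Let $z^*$ attain the minimum. Suppose that no recorded pair has $(1-\varepsilon)\hat\lambda\le\overline\lambda(z^*)$. By Theorem 4.1, every call of Algorithm 3.1 then returns a cut, and (10) holds for $z^*$.

Consider the cube $Q=\{z:\|z-z^*\|\le\eta/8\}$. It lies in the initial simplex and is preserved by the coordinate cuts of Step 1. For any other cut and any $z\in Q$, (5) and (10) give

$$
c^T(z-b)\ge\eta/2-2\cdot\eta/8-2\cdot\eta/8=0 .
$$

So $Q$ lies in the final simplex. The initial simplex has volume less than $(6(K+1))^n$. By Lemma 2.2 and the choice of $T$, the final volume is less than $(800n)^{-n}$, which is the volume of $Q$. This is a contradiction.

There are $O(n^3\log(nK))$ rounds. Each uses $O(n\log(nK))$ squarings and at most $nk_0$ Newton steps. □

## 5. OPERATION COUNTS

Let $a_{\min}$ and $a_{\max}$ be the smallest and largest nonzero entries, so that $\kappa=a_{\max}/a_{\min}$.

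If $\rho<a_{\min}$, some $z$ satisfies $w_e(z)<a_e$ for all $e$, that is, $Dz<0$. Conversely, if $Dz<0$, then $\overline\lambda(sz)\to0$ as $s\to\infty$, and $\rho=0$. Hence either $\rho=0$ or $\rho\ge a_{\min}$. The first case occurs exactly when $Dz\le-\mathbf 1$ is solvable. This linear program does not involve the values of the entries, and it can be solved in time polynomial in $n,m,N$.

**Lemma 5.1**
Suppose that $\rho>0$ and that all entries are at most $\kappa_0\rho$, where $\kappa_0\ge1$. For $0<\varepsilon\le1$ there is a point $z$ with

$$
\|z\|\le H\log(\kappa_0N/\varepsilon),\qquad \overline\lambda(z)\le(1+2\varepsilon)\rho .
$$

*Proof*
Choose $z'$ with $\overline\lambda(z')\le(1+\varepsilon)\rho$, and put $\omega_e=\max\{w_e(z'),\varepsilon\rho/N\}$. The system $(Dz)_e\le\log(\omega_e/a_e)$, $e\in E$, is solved by $z'$. The origin violates it by at most $\log(\kappa_0N/\varepsilon)$. Lemma 2.1 gives a solution $z$ of the stated norm, and

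$$
R_i(z)\le\sum_{e\in E_i}\omega_e\le(1+2\varepsilon)\rho . \qquad\square
$$

**Theorem 5.1**
Let $\mathcal A$ be nonnegative with $\rho>0$, and let $0<\varepsilon\le1/2$. Put $\Theta=n\log m+\log\log(4\kappa/\varepsilon)$. With $O(n^4(n^3+mN)\Theta^2)$ rational operations one can compute a number $\hat\lambda$ and a vector $y=\exp\hat v$ such that:

(a) $\rho\le\overline\lambda(\hat v)\le\hat\lambda\le(1+\varepsilon)\rho$;

(b) if $\mathcal A$ is weakly irreducible, then also $\operatorname{osc}(\hat v-v^*)\le\varepsilon$.

*Proof*
(a) Since $\rho\ge a_{\min}$, Lemma 5.1 applies with $\kappa_0=\kappa$. By repeated squaring, find the least $k$ with $2^{2^k}\ge4\kappa N/\varepsilon$. Run Algorithm 3.2 with $K=2^kH$ and accuracy $\varepsilon/4$. Theorem 4.2 gives

$$
\hat\lambda\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\,\rho\le(1+\varepsilon)\rho .
$$

As $N\le n^m$, we have $\log(nK)=O(\Theta)$, and the operation count follows.

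(b) For a weakly irreducible tensor, $Dz\le0$ forces $z$ to be constant, because no arc can leave the set where $z$ is smallest. From $w_e(v^*)\le\rho\le Na_{\max}$ we get $Dv^*\le\log(N\kappa)\mathbf 1$. So Lemma 2.1 gives $\operatorname{osc}v^*\le2H\log(N\kappa)$. It follows that every arc $i\to j$ satisfies

$$
M_{ij}(v^*)\ge\gamma\rho,\qquad\text{where } \gamma=(N\kappa)^{-2H-1}/d .
$$

Apply (a) with accuracy $\varepsilon'=\varepsilon\gamma^n/n$. This changes $\Theta$ by at most a constant factor.

Let $h=\hat v-v^*$, and normalize $v^*$ so that $\min_ih_i=0$. Inequality (1) at $v^*$ gives $M(v^*)h\le\rho h+\varepsilon'\rho\mathbf 1$. Hence $h_j\le(h_i+\varepsilon')/\gamma$ for each arc $i\to j$. Every index is reached from a zero of $h$ along fewer than $n$ arcs. Therefore $\max_jh_j\le n\varepsilon'\gamma^{-n}=\varepsilon$. □

To remove $\kappa$, we first scale the tensor by solving a linear program whose right-hand side consists of logarithms of the entries. The following lemma is the method of Frank and Tardos [18]. We include the argument to show that the logarithms need not be computed.

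**Lemma 5.2**
Let $B$ be an integer $r\times k$ matrix, $c$ an integer vector and $a$ a positive real vector. Suppose that $\min\{c^T\xi:B\xi\le\log a\}$ is attained. Then $\exp\xi$ can be computed for an optimal $\xi$ with at most $k$ root extractions and a number of rational operations polynomial in the bit length of $(B,c)$. The orders of the roots have polynomially many bits.

*Proof*
Since the minimum is finite, $c$ is orthogonal to the kernel of $B$. After setting redundant variables to zero, we may assume that $B$ has full column rank. Let $\Delta\ge1$ be an integer of polynomial length that bounds its subdeterminants. Put $Q=(k+1)\Delta$ and $b=\log a$.

For an integer vector $u$ of polynomial length, the sign of $u^Tb$ is found by comparing $\prod_ea_e^{u_e}$ with $1$. Repeated squaring does this in polynomially many operations. Using only such tests, we construct an integer vector $\tilde b$ of polynomial length with

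$$
\operatorname{sign}(u^T\tilde b)=\operatorname{sign}(u^Tb)\qquad\text{for all integer } u\text{ with }\textstyle\sum_e|u_e|\le Q. \tag{14}
$$

Let $\bar q=2^{r^2}(4Q)^r$ and $b^1=b$. Suppose that $b^l\ne0$ and that its coordinates are known integer combinations of those of $b$. Sign tests locate a coordinate of largest modulus. Bisection then gives a rational vector $b'$ within $1/(4Q\bar q)$ of $b^l/\|b^l\|$. The simultaneous approximation algorithm of [25] finds, in polynomial time, an integer $1\le q_l\le\bar q$ and an integer vector $p^l$ with $\|q_lb'-p^l\|\le1/(4Q)$. Put

$$
b^{l+1}=q_lb^l-\|b^l\|\,p^l .
$$

Then $\|b^{l+1}\|\le\|b^l\|/(2Q)$ and $\|p^l\|\le\bar q$.

If $b^l_e\in\{0,\pm\|b^l\|\}$, then $b^{l+1}_e/\|b^l\|$ is an integer of modulus less than one, so it is zero. Thus the support shrinks, and the zero vector is reached after at most $r$ rounds. The integer coefficients grow by a factor of at most $2\bar q$ per round.

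For $u$ as in (14), we have $q_lu^Tb^l=\|b^l\|u^Tp^l+u^Tb^{l+1}$, and the last term has modulus at most $\|b^l\|/2$. So $u^Tb$ has the sign of the first nonzero $u^Tp^l$, and it is zero if there is none. Hence $\tilde b=\sum_l(2Q\bar q)^{r-l}p^l$ satisfies (14).

Dual feasibility of a basis does not depend on the right-hand side. By Cramer's rule, primal feasibility depends only on signs of the kind in (14). So $b$ and $\tilde b$ have the same optimal bases. Find one such basis $I$ for $\tilde b$ by polynomial-time linear programming. Then $\xi=B_I^{-1}b_I$ is optimal. Each $\exp\xi_j$ is a root of order $|\det B_I|$ of a product of integer powers of the $a_e$. □

We can now prove the main result.

**Theorem 5.2**
There is a deterministic algorithm that takes a nonnegative tensor and $0<\varepsilon\le1/2$, uses

$$
\mathrm{poly}(n,m,N)\,\big(\log\log(4/\varepsilon)\big)^2
$$

rational operations and $O(n^2)$ root extractions, whose orders have $\mathrm{poly}(n,m,N)$ bits, and does the following.

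(a) It either reports correctly that $\rho=0$, or returns a positive vector $x$ such that $v=d\log x$ satisfies $\rho\le\overline\lambda(v)\le(1+\varepsilon)\rho$.

(b) If the tensor is weakly irreducible, the vector also satisfies $\overline\lambda(v)\le(1+\varepsilon)\underline\lambda(v)$.

*Proof*
(a) The case $\rho=0$ was settled at the start of this section. Assume $\rho>0$, and let

$$
\mu=\min_z\max_{e\in E}w_e(z).
$$

This is the tropical spectral radius of [20], and $\mu\le\rho\le N\mu$. With $\xi=z/d$, its logarithm is the value of the bounded linear program

$$
\min\{\xi_0:\ dD\xi-\xi_0\mathbf 1\le-\log a\}.
$$

Solve this program by Lemma 5.2, apply the resulting scaling, and divide the tensor by $\mu$. Now all entries are at most $1$, and $1\le\rho\le N$.

Lemma 5.1 holds with $\kappa_0=1$. So the proof of Theorem 5.1(a) applies with $1$ in place of $\kappa$. Taking $d$th roots of the coordinates of $y$ and composing the two scalings gives $x$.

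(b) Keep the normalization $\mu=1$, and put

$$
\delta=\varepsilon/8,\qquad W=4nN^2/\delta,\qquad K_1=H\log W,\qquad \beta_0=W^{-5H}.
$$

We carry out the following construction for every index $j$.

The set $\{z:z_j=0,\ w_e(z)\le1\text{ for all }e\}$ is a nonempty polyhedron. It is bounded, because $Dz\le0$ has only constant solutions. It is closed under componentwise minima, because $\alpha_e\ge0$. So the minimizer of $\mathbf 1^Tz$ over this set is its least element. Compute this scaling by Lemma 5.2 and apply it.

All entries are still at most $1$. In addition, every $z$ with $\max_ew_e(z)\le1$ now has $z\ge z_j\mathbf 1$. By Lemma 2.1,

$$
\max_ew_e(z)\le W\quad\Longrightarrow\quad z\ge(z_j-2K_1)\mathbf 1 . \tag{15}
$$

Form a tensor $\mathcal B$ by adding $\beta_0$ to every nonzero entry, and then adding $\delta$ to the entry $(j,\ldots,j)$. It is weakly irreducible, and its nonzero entries lie in $[\beta_0,3]$. Denote its row sums by $R^B$, its largest eigenvalue by $\rho_B$, and its point from Theorem 2.1 by $v^B$, normalized by $v^B_j=0$.

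By Theorem 5.1(b), compute a point $v$ with $\operatorname{osc}(v-v^B)\le\delta$. Since

$$
\log\log(3/\beta_0)=O\big(n\log m+\log\log(4/\varepsilon)\big),
$$

this respects the operation count. Take $d$th roots and test whether $\overline\lambda(v)\le(1+\varepsilon)\underline\lambda(v)$. A point that passes also satisfies (a), because $\underline\lambda(v)\le\rho$.

It remains to show that some $j$ passes. Let $\pi$ be the probability vector with $\pi^TL(v^*)=0$, which is unaffected by the preliminary scalings. Choose $j$ with $\pi_j\ge1/n$. By (3), $\pi^TR^B(z)\ge\rho+\delta/n$ for all $z$. Therefore

$$
\rho_B\ge\rho+\delta/n . \tag{16}
$$

At any point with $\operatorname{osc}z\le4K_1$, the added terms $\beta_0$ contribute at most

$$
N\beta_0\exp(4K_1)\le\delta/(4n) \tag{17}
$$

to each row sum.

Lemma 5.1, with accuracy $\delta/(4nN)$, gives a point $z^\circ$ with $\|z^\circ\|\le K_1$ and $\overline\lambda(z^\circ)\le\rho+\delta/(2n)$. By (16) and (17),

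$$
R_i^B(z^\circ)<\rho_B\quad(i\ne j),\qquad \rho_B\le\max_iR^B_i(z^\circ)\le\rho+2\delta\le W .
$$

At an index $i$ where $v^B-z^\circ$ is largest, we have $\rho_B=R_i^B(v^B)\le R_i^B(z^\circ)$. This index must be $j$, so $v^B\le2K_1\mathbf 1$. On the other hand, $w_e(v^B)\le\rho_B\le W$, so (15) gives $v^B\ge-2K_1\mathbf 1$.

Thus (17) applies at $v^B$, and $\rho_B-2\delta\le R_i(v^B)\le\rho_B$ for all $i$. As $\rho_B\ge1$,

$$
\frac{\overline\lambda(v)}{\underline\lambda(v)}\le\frac{\exp(2\delta)}{1-2\delta}\le\frac1{1-4\delta}\le1+\varepsilon . \qquad\square
$$

In case (b), $x$ is the exact positive eigenvector of a tensor whose entries differ from those of $\mathcal A$ by factors of at most $1+\varepsilon$. It need not be close to the eigenvector of $\mathcal A$ itself; Theorem 5.1(b) provides that guarantee.

Root extractions cannot be dropped from Theorem 5.2. Take $n=2$, with $a_{12\ldots2}=a$, $a_{21\ldots1}=1$ and no other nonzero entries. Then $\rho=\sqrt a$. An algorithm with a bounded number of rational operations follows a single branch for all large $a$. Its output is then a rational function of $a$, which cannot stay within a constant factor of $\sqrt a$.

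## 6. EXACT COMPARISON

PosSLP is the following problem: given a straight-line program that starts from $1$ and uses $+,-,\times$, decide whether the integer it computes is positive. It lies in the counting hierarchy [15]. In this section $n$ and $m$ are written in unary, and rational numbers in binary.

**Theorem 6.1**

(a) Let a nonnegative tensor have integer entries, and let $s$ be an integer, all with at most $L_0$ bits. The sign of $\rho-s$ can be found with a number of rational operations polynomial in $n$, $m$, $N$ and $\log L_0$.

(b) For nonnegative rational tensors and rational $s$, finding the sign of $\rho-s$ is polynomial-time Turing equivalent to PosSLP. Deciding whether $\rho>8$ is already PosSLP-hard for weakly irreducible tensors of order three with entries in $\{0,1,\ldots,16\}$.

*Proof*
(a) Let $\overline R=\overline\lambda(0)$. We may assume that $\rho>0$ and $0<s\le\overline R$.

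The characteristic polynomial is the resultant of $\lambda x^{[d]}-\mathcal Ax^{d}$. It is monic of degree $N_0=nd^{n-1}$, has integer coefficients, and its roots are the eigenvalues [1, 26]. The product of $s-\lambda$ over its roots $\lambda\ne s$, counted with multiplicity, is therefore a nonzero integer. Each factor has modulus at most $2\overline R$. Hence

$$
\rho=s\qquad\text{or}\qquad|\rho-s|\ge\Delta_0:=(2\overline R)^{-N_0}.
$$

Compute $\Delta_0$ by repeated squaring, and apply Theorem 5.1(a) with $\varepsilon=\Delta_0/(4\overline R)$. Then $0\le\hat\lambda-\rho\le\Delta_0/4$, so comparing $\hat\lambda-s$ with $\pm\Delta_0/2$ gives the sign. Here $\Theta=O(n\log m+\log L_0)$.

(b) Clear denominators and run the algorithm of (a). Represent every number by straight-line programs for a numerator and a denominator. Each comparison then takes a bounded number of PosSLP queries. This is a polynomial-time reduction to PosSLP.

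For the converse, we first remove subtraction by carrying a probability together with its complement, a device from [27]. Encode $b\in(-1,1)$ by the pair $b^\pm=(1\pm b)/2$. Negation exchanges the two members, averaging acts on each member, and

$$
(bc)^+=b^+c^++b^-c^-,\qquad (bc)^-=b^+c^-+b^-c^+ .
$$

Represent each integer of the given program as a quotient $b/c$ of encoded numbers with $c>0$. This is possible because

$$
1=\frac{1/2}{1/2},\qquad \frac bc\cdot\frac{b'}{c'}=\frac{bb'}{cc'},\qquad \frac bc\pm\frac{b'}{c'}=\frac{(bc'\pm b'c)/2}{cc'/2}.
$$

We obtain a program of polynomial length for positive numbers $g_0=1,g_1,\ldots,g_T$. Each of its steps has one of the forms

$$
g_k=g_pg_q,\qquad g_k=\phi\,(g_p+g_q),\qquad\text{with } p,q<k,\quad \phi\in\{\tfrac18,\tfrac12,1\}.
$$

The coefficient $\frac18$ produces $\frac14$, and then the encoding $(\frac34,\frac14)$ of $\frac12$. We let $g_T$ be the member $b^+$ for the final numerator. The original integer is positive exactly when $g_T>1/2$.

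Next introduce variables $y_{k,l}$ for $0\le k\le l\le T$, with intended values $g_k^{2^{T-l}}$. Identify all the $y_{0,l}$ with one variable $y_0$, of intended value $1$. The intended values satisfy the following equations.

- For $1\le k<l$, we have $y_{k,l}=\sqrt{y_{k,l-1}\,y_0}$.
- If $g_k=g_pg_q$, then $y_{k,k}=\sqrt{y_{p,k-1}\,y_{q,k-1}}$.
- If $g_k=\phi(g_p+g_q)$, write $X_0=y_{p,k}$ and $X'_0=y_{q,k}$. Add new variables $X_i=\sqrt{X_{i-1}y_{k,k}}$ and $X'_i=\sqrt{X'_{i-1}y_{k,k}}$ for $1\le i\le T-k$. Then $X_{T-k}=y_{k,k}g_p/g_k$ and $X'_{T-k}=y_{k,k}g_q/g_k$. So $y_{k,k}=\phi X_{T-k}+\phi X'_{T-k}$.

Write every variable as a square $x_i^2$. Each equation then expresses $x_i^2$ as a quadratic form with nonnegative coefficients. Take this form as row $i$ of a tensor of order three. For the row of $y_0$, take the form $2y_{T,T}$.

Every index has a path to the index of $y_0$. Delete the indices that cannot be reached from $y_0$. This leaves the other rows intact and makes the tensor weakly irreducible.

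At the intended values, the row of $y_0$ has sum $2g_T$ and every other row has sum $1$. If $g_T\le1/2$, then $\rho\le1$ by Theorem 2.1. If $g_T>1/2$, then $\rho>1$ by (3), since $\pi$ is positive. Multiplying the tensor by $8$ gives entries in $\{0,\ldots,16\}$ and the threshold $8$. □

Let $\mathcal I$ be the unit tensor. For nonnegative $\mathcal A$, the tensor $s\mathcal I-\mathcal A$ is called an M-tensor if $s\ge\rho$, and a strong M-tensor if $s>\rho$. When $\mathcal A$ is symmetric of even order, these conditions are equivalent to positive semidefiniteness and positive definiteness, respectively [28].

**Corollary 6.1**
Recognizing rational M-tensors is polynomial-time Turing equivalent to PosSLP. Consider also rational forms of even degree in which every monomial other than the pure powers has a nonpositive coefficient. Positive definiteness and positive semidefiniteness of such forms can be decided with polynomially many rational operations, and both problems lie in the counting hierarchy.

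*Proof*
The first assertion follows from Theorem 6.1(b). For the second, write the form as $s\sum_ix_i^m-F(x)$, where $F$ has nonnegative coefficients. The symmetric tensor of $F$ satisfies $\mathcal Ax^{m-1}=\nabla F(x)/m$. The same map, and hence the same $\rho$, is given by a nonnegative tensor with at most $m$ nonzero entries for each monomial of $F$. Apply Theorem 6.1 to that tensor. □
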